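# A Short Proof of the Generalization Bound for Learning to Learn In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context meta-learner is trained on many tasks and must then solve a new one from a few labeled examples. Mroueh [2023] bounded the excess risk of such a learner by a transport cost between seen and unseen tasks, using a uniform deviation bound, symmetrization and nested couplings. We give a shorter proof under the same hypotheses. The risk is a Lipschitz function of two separate arguments, the query distribution and the context. Averaging this estimate gives a deterministic inequality between two samples, and the theorem is its expectation. The constant drops from $2\sqrt2L_V(1+L_{\mathcal F})$ to $L_V\max(1,L_{\mathcal F})$, which we show is optimal. The same estimate also gives the transferability and sample complexity bounds of that paper.

## 1 Introduction

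Large language models can solve a task from demonstrations placed in their prompt [Brown et al., 2020], and transformers can be trained directly for this ability [Kirsch et al., 2022, Müller et al., 2022]. Mroueh [2023] gave a statistical model of such training, in which a predictor takes a probability measure (the context) and a query point. His main result, Theorem 4, bounds the excess risk of few shot empirical risk minimization by a lifted Wasserstein cost between the training sample and an independent copy.

We address two questions: *How little is needed to prove this bound? What is its best constant?*

Our contributions are as follows. (1) In Section 3 we isolate one Lipschitz estimate and deduce the bounds of the idealized setting. (2) In Section 4 we obtain the main theorem by averaging this estimate once, with no supremum over the function class, and we show that the resulting constant is optimal. (3) In Section 5 we note that only the trained model needs to be regular.

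Theorems 1–4 are numbered as in [Mroueh, 2023], but no result of that paper is used. The whole proof of Theorem 4 consists of inequality (1), the proof of Lemma 1 in Appendix A.2, and two displays in Appendix A.3.

## 2 Preliminaries on Optimal Transport

For probability measures $\alpha,\beta$ on a compact metric space and a cost $c\ge0$, let $\mathcal W_c(\alpha,\beta)=\inf_\gamma\int c\,d\gamma$, where $\gamma$ ranges over the couplings of $\alpha$ and $\beta$. For bounded measurable $g,h$,

$$|g(u)-h(v)|\le Kc(u,v)\ \text{ for all }u,v\quad\Longrightarrow\quad\Big|\int g\,d\alpha-\int h\,d\beta\Big|\le K\,\mathcal W_c(\alpha,\beta).\tag{1}$$

To see this, integrate the hypothesis against a coupling and take the infimum.

Let $(\mathcal X,d_{\mathcal X})$ and $(\mathcal Y,d_{\mathcal Y})$ be compact metric spaces, and give $\mathcal Z=\mathcal X\times\mathcal Y$ the metric $d_{\mathcal Z}=(d_{\mathcal X}^2+d_{\mathcal Y}^2)^{1/2}$. The Wasserstein distance $W_1=\mathcal W_{d_{\mathcal Z}}$ makes the set $\mathcal P(\mathcal Z)$ of Borel probability measures a compact metric space. A *task* is an element $\rho\in\mathcal P(\mathcal Z)$, and $\mathbb P,\mathbb Q$ denote distributions of tasks. When $\mathbf D$ is a cost between tasks, $\mathcal W_{\mathbf D}(\mathbb P,\mathbb Q)$ is called a *lifted* Wasserstein cost.

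## 3 Learning to Learn In-Context: The Idealized Setting

Let $V:\mathcal Y\times\mathcal Y\to\mathbb R^+$ be a loss and $\mathcal F$ a class of predictors $f:\mathcal P(\mathcal Z)\times\mathcal X\to\mathcal Y$. We work under the two hypotheses of [Mroueh, 2023], with constants $L_V,L_{\mathcal F}>0$.

**Assumption 1.** *For all $y,u,y',u'\in\mathcal Y$,*
$$|V(y,u)-V(y',u')|\le L_V\sqrt{d_{\mathcal Y}^2(y,y')+d_{\mathcal Y}^2(u,u')}.$$

**Assumption 2.** *For all $f\in\mathcal F$, $\mu,\mu'\in\mathcal P(\mathcal Z)$ and $x,x'\in\mathcal X$,*
$$d_{\mathcal Y}(f(\mu,x),f(\mu',x'))\le L_{\mathcal F}\big(d_{\mathcal X}(x,x')+W_1(\mu,\mu')\big).$$

By compactness $V$ is bounded. Empirical minimizers are assumed to exist and to depend measurably on the sample, as the statements require. Throughout,
$$L=L_V\max(1,L_{\mathcal F}).$$

We let the distribution $\alpha$ of the query vary independently of the context $\mu$, and define
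$$\Phi_f(\alpha,\mu)=\int_{\mathcal Z}V(y,f(\mu,x))\,d\alpha(x,y).$$
Every risk in this paper, expected or empirical, is an average of values of $\Phi_f$.

**Lemma 1** (Stability in the queries and the context). *Under Assumptions 1 and 2, every $f\in\mathcal F$ satisfies*
$$|\Phi_f(\alpha,\mu)-\Phi_f(\alpha',\mu')|\le L\big(W_1(\alpha,\alpha')+W_1(\mu,\mu')\big).$$

In the idealized setting the context is the task itself, so the risk is $\mathcal E_{\mathbb P}(f)=\mathbb E_{\rho\sim\mathbb P}\,\Phi_f(\rho,\rho)$.

**Theorem 1** (Idealized transferability). *Under Assumptions 1 and 2, every $f\in\mathcal F$ satisfies*
$$|\mathcal E_{\mathbb P}(f)-\mathcal E_{\mathbb Q}(f)|\le2L\,\mathcal W_{W_1}(\mathbb P,\mathbb Q).$$

The original constant is $(1+\sqrt2)L_V(1+L_{\mathcal F})$.

**Lifted Empirical Risk Minimization.** Draw independent tasks $\rho_1,\dots,\rho_m\sim\mathbb P$, and let $\alpha_i$ be the empirical measure of $n$ independent points from $\rho_i$. Put $\mathbb P_m=\frac1m\sum_i\delta_{\rho_i}$ and $\mathbb P_m^n=\frac1m\sum_i\delta_{\alpha_i}$.

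Explicit rates use two notions from [Weed and Bach, 2019]. A task is *$(q,\Delta)$-clusterable* if $q$ balls of radius at most $\Delta$ cover its support. The *upper Wasserstein dimension* of $\mathbb P$ is
$$d_1^*(\mathbb P)=\inf\Big\{t>2:\ \limsup_{\varepsilon\to0}\frac{\log\mathcal N_\varepsilon(\mathbb P,\varepsilon^{t/(t-2)})}{\log(1/\varepsilon)}\le t\Big\},$$
where $\mathcal N_\varepsilon(\mathbb P,\tau)$ is the least number of closed $W_1$-balls of diameter $\varepsilon$ that cover mass at least $1-\tau$.

**Theorem 2** (Idealized sample complexity). *Under Assumptions 1 and 2, let $\hat f$ minimize $\mathcal E_{\mathbb P_m^n}$ over $\mathcal F$. For every $f\in\mathcal F$,*
$$\mathbb E\,\mathcal E_{\mathbb P}(\hat f)\le\mathcal E_{\mathbb P}(f)+2L\,\mathbb E\,\mathcal W_{W_1}(\mathbb P,\mathbb P_m)+4L\,\mathbb E\,\mathcal W_{W_1}(\mathbb P_m,\mathbb P_m^n).$$
*Suppose also that $s>d_1^*(\mathbb P)$, that almost every task is $(q,\Delta)$-clusterable, and that $n\le q(2\Delta)^{-2}$. Then, with $C$ independent of $m$ and $n$,*
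$$\mathbb E\,\mathcal E_{\mathbb P}(\hat f)\le\mathcal E_{\mathbb P}(f)+2L\Big(Cm^{-1/s}+(2+\operatorname{diam}\mathcal Z)\sqrt{q/n}\Big).$$

In the original first bound, both coefficients are $2(1+\sqrt2)L_V(1+L_{\mathcal F})$.

**Remark 1.** Mroueh [2023] states the rate for $s\ge d_1^*(\mathbb P)$. The theorem of Weed and Bach on which it rests requires strict inequality, and Appendix A.2 shows that the rate can fail at equality. This does not affect Theorem 4.

## 4 Learning to Learn In-Context: The Few Shot Setting

Let $\hat\rho_k$ be the empirical measure of $k$ independent points from $\rho$. The $k$-shot risk and the batched Wasserstein cost [Sommerfeld et al., 2019, Fatras et al., 2020] are
$$\mathcal R_{k,\mathbb P}(f)=\mathbb E_{\rho\sim\mathbb P}\,\mathbb E\,\Phi_f(\rho,\hat\rho_k),\qquad W_1^{k_1,k_2}(\rho,\rho')=\mathbb E\,W_1(\hat\rho_{k_1},\hat\rho'_{k_2}),$$
where the two batches are independent.

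**Theorem 3** (Few shot transferability). *Under Assumptions 1 and 2, every $f\in\mathcal F$ satisfies*
$$|\mathcal R_{k_1,\mathbb P}(f)-\mathcal R_{k_2,\mathbb Q}(f)|\le L\,\mathcal W_{W_1+W_1^{k_1,k_2}}(\mathbb P,\mathbb Q).$$

The original constant is $\sqrt2L_V(1+L_{\mathcal F})$.

**Few Shot Empirical Risk Minimization.** The training sample $S$ consists of independent tasks $\rho_1,\dots,\rho_m\sim\mathbb P$ and the following independent draws from each $\rho_i$:

- $n$ queries, with empirical measure $\alpha_i$;
- $B$ contexts of $k$ points each, with empirical measures $\mu_{i1},\dots,\mu_{iB}$.

The empirical risk is
$$\hat{\mathcal R}_S(f)=\frac1{mB}\sum_{i,b}\Phi_f(\alpha_i,\mu_{ib}).$$
Queries and contexts are independent given the task, so $\mathbb E\,\hat{\mathcal R}_S(f)=\mathcal R_{k,\mathbb P}(f)$ for every fixed $f$.

Let $S'$ be an independent copy of $S$, with its data marked by primes. Define
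$$\widehat{\mathcal W}(S,S')=\min_\gamma\sum_{i,i'}\gamma_{ii'}\Big(W_1(\alpha_i,\alpha'_{i'})+\frac1{B^2}\sum_{b,b'}W_1(\mu_{ib},\mu'_{i'b'})\Big),\tag{2}$$
where $\gamma$ ranges over the nonnegative $m\times m$ matrices whose rows and columns sum to $1/m$. This is the quantity written $\widehat{\mathcal W}_{\mathbf W_1+\mathbf W_1^{k,k}}(\mathbb P_m,\mathbb P'_m)$ in [Mroueh, 2023].

**Theorem 4** (Main theorem: few shot generalization). *Under Assumptions 1 and 2, let $m,n,B,k\ge1$ and let $\hat f$ minimize $\hat{\mathcal R}_S$ over $\mathcal F$. For every $f\in\mathcal F$,*
$$\mathbb E_S\,\mathcal R_{k,\mathbb P}(\hat f)\le\mathcal R_{k,\mathbb P}(f)+L\,\mathbb E_S\mathbb E_{S'}\widehat{\mathcal W}(S,S').$$

Taking $f$ to be a minimizer of $\mathcal R_{k,\mathbb P}$ gives the original theorem, with its constant $2\sqrt2L_V(1+L_{\mathcal F})$ reduced by a factor between $2\sqrt2$ and $4\sqrt2$.

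The proof is short because (2) is an average of the costs on the right side of Lemma 1. The same average of the differences on the left is $\hat{\mathcal R}_{S'}-\hat{\mathcal R}_S$. Since $\hat f$ does at least as well as $f$ on $S$, every pair of samples satisfies
$$\hat{\mathcal R}_{S'}(\hat f)\le\hat{\mathcal R}_S(f)+L\,\widehat{\mathcal W}(S,S'),$$
and it remains only to take expectations. Nothing is lost in the constant.

**Proposition 1** (Optimality). *For every $L_V,L_{\mathcal F}>0$, Theorem 4 becomes false if $L$ is replaced by a smaller number. This holds even for finite classes with unique empirical and population minimizers.*

## 5 Meta-Learning Transformers

Encoder transformers on bounded domains have the regularity of Assumption 2, with a constant that depends on their weights [Vuckovic et al., 2021, Mroueh, 2023, Liu et al., 2026]. A bound that is uniform over the class must pay for the worst admissible weights. Our proof involves only the trained ones, and it does not need exact minimization.

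**Corollary 1** (Arbitrary training procedures). *Let Assumption 1 hold. Let $\hat f$ be any predictor computed from $S$ that satisfies the inequality of Assumption 2 on $k$-point contexts, with a measurable constant $\Lambda(S)$. For every fixed measurable predictor $f$,*
$$\mathbb E\,\mathcal R_{k,\mathbb P}(\hat f)\le\mathcal R_{k,\mathbb P}(f)+\mathbb E\big[\hat{\mathcal R}_S(\hat f)-\hat{\mathcal R}_S(f)\big]+L_V\,\mathbb E\big[\max(1,\Lambda(S))\,\widehat{\mathcal W}(S,S')\big].$$

## 6 Conclusion

The generalization bound for few shot in-context meta-learning follows, with its optimal constant, from one Lipschitz estimate, one finite average and one expectation. Our extremal examples use a single task and a single query. We have not determined the best constant for prescribed larger $m$ and $n$, or for a specific class of transformers.

## A Supplementary Material

### A.1 Related Work: Discussion of Earlier Proofs

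**The Original Proof.** The framework, the cost (2) and Theorems 1–4, up to constants, are due to Mroueh [2023]. His is the only earlier proof of Theorem 4 that we know. It has five steps:

1. Split the excess risk into two deviations.
2. Bound both by a supremum over $\mathcal F$.
3. Symmetrize, moving an expectation through an absolute value and the supremum.
4. Couple the tasks, couple the queries of each of the $m^2$ task pairs, and expand a sum over six indices.
5. Insert a chain of five pointwise inequalities from his proof of Theorem 1, and regroup.

Here steps 1–3 are replaced by taking the expectation of one deterministic inequality. Steps 4–5 reduce to averaging Lemma 1, which is proved by changing one argument at a time. We retain the independent sample and the weights $\gamma_{ii'}/B^2$ from his proof. Both already appear in the statement.

**Transport Bounds on Generalization.** The individual tools are standard. Inequality (1) is the easy half of Kantorovich duality. Chuang et al. [2021] bound generalization by a transport cost between two independent samples, the $k$-variance of Solomon et al. [2022]. Hou et al. [2023] apply transport bounds to the learned predictor alone, and a factor of the form $L_V\max(1,L_{\mathcal F})$ appears in their single-task bound. That the expected excess risk of an empirical minimizer is at most its expected generalization gap is familiar from stability theory [Shalev-Shwartz et al., 2010]. Our contribution is the reduction to $\Phi_f$, the resulting short proof, and the optimal constant.

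**Later Work on In-Context Learning.** Liu et al. [2026] prove analogues of Theorem 2 for masked and autoregressive objectives. Their constant also separates the contributions of the context and the query. Their empirical risks differ from $\hat{\mathcal R}_S$, and their excess-risk decomposition is not in terms of (2). Wakayama and Suzuki [2025] control distribution shift through Kantorovich–Rubinstein duality on prompts.

### A.2 Proofs of Section 3

*Proof of Lemma 1.* Replacing $\mu$ by $\mu'$ changes the integrand of $\Phi_f$ by at most $L_VL_{\mathcal F}W_1(\mu,\mu')\le LW_1(\mu,\mu')$ at every point. With $\mu'$ fixed, the values of the integrand at $z=(x,y)$ and $z'=(x',y')$ differ by at most
$$L_V\sqrt{d_{\mathcal Y}^2(y,y')+L_{\mathcal F}^2d_{\mathcal X}^2(x,x')}\le L\,d_{\mathcal Z}(z,z').$$
By (1), replacing $\alpha$ by $\alpha'$ then changes the integral by at most $LW_1(\alpha,\alpha')$. □

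*Proof of Theorem 1.* By Lemma 1, $\rho\mapsto\Phi_f(\rho,\rho)$ is $2L$-Lipschitz for $W_1$. Apply (1). □

*Proof of Theorem 2.* Put $w_1=\mathcal W_{W_1}(\mathbb P,\mathbb P_m)$ and $w_2=\mathcal W_{W_1}(\mathbb P_m,\mathbb P_m^n)$. Theorem 1 and the minimality of $\hat f$ give
$$\mathcal E_{\mathbb P}(\hat f)\le\mathcal E_{\mathbb P_m^n}(\hat f)+2L(w_1+w_2)\le\mathcal E_{\mathbb P_m^n}(f)+2L(w_1+w_2)\le\mathcal E_{\mathbb P_m}(f)+2L(w_1+2w_2).$$
Since $\mathbb E\,\mathcal E_{\mathbb P_m}(f)=\mathcal E_{\mathbb P}(f)$, the first bound follows.

For the rate in $m$ we use Theorem 1 of [Weed and Bach, 2019], as the original proof does. It states that if $\nu$ is a probability measure on a compact metric space and $s>d_1^*(\nu)$, then the expected Wasserstein-1 distance between $\nu$ and its $m$-point empirical measure is $O(m^{-1/s})$. Their normalization of the diameter affects only the constant. On $(\mathcal P(\mathcal Z),W_1)$ this gives $\mathbb Ew_1\le Cm^{-1/s}$.

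For the rate in $n$, pairing $\rho_i$ with $\alpha_i$ gives $w_2\le\frac1m\sum_iW_1(\rho_i,\alpha_i)$. Condition on $\rho_i$ and partition its support into at most $q$ Borel sets $A$ of diameter at most $2\Delta$. Match as much mass as possible within each set, and move the rest at cost at most $D=\operatorname{diam}\mathcal Z$. This gives
$$W_1(\rho_i,\alpha_i)\le2\Delta+\frac D2\sum_A|\rho_i(A)-\alpha_i(A)|.$$
Each summand has mean at most $\sqrt{\rho_i(A)/n}$, so by Cauchy–Schwarz the sum has mean at most $\sqrt{q/n}$. As $2\Delta\le\sqrt{q/n}$, we obtain $\mathbb Ew_2\le(1+D/2)\sqrt{q/n}$. □

*Example for Remark 1.* Fix $s>2$ and let $\varepsilon_j=((j+1)2^{-j})^{1/s}$ for $j\ge0$. This sequence is nonincreasing and tends to $0$. Give the Cantor set $\mathcal X=\{0,1\}^{\mathbb N}$ the ultrametric $d_{\mathcal X}(x,x')=\varepsilon_j$, where $j$ is the length of the longest common prefix. Take $\mathcal Y=[0,1]$ and $V(y,u)=u$, and let $\mathcal F$ contain all predictors satisfying Assumption 2 with $L_{\mathcal F}=1$.

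Let $\mathbb P$ be the law of $\delta_{(x,0)}$ for uniform $x$. Its support is isometric to $\mathcal X$, which is covered by $2^j$ cylinders of diameter $\varepsilon_j$. Hence $d_1^*(\mathbb P)\le s$. Every task is $(1,0)$-clusterable, so $n$ is unrestricted.

For training tasks $\delta_{(x_i,0)}$, the predictor $\hat f(\mu,x)=\min_id_{\mathcal X}(x,x_i)$ has zero empirical risk, while $f\equiv0$ has zero expected risk. If $m=2^j$, at least half of the cylinders of depth $j+1$ contain no $x_i$, and $\hat f\ge\varepsilon_j$ on them. For every $n$ the excess risk is therefore at least $\frac12(j+1)^{1/s}m^{-1/s}$, which is not $O(m^{-1/s}+n^{-1/2})$. □

### A.3 Proofs of Section 4

*Proof of Theorem 3.* Taking expectations over the two batches in Lemma 1 gives
$$\big|\mathbb E\,\Phi_f(\rho,\hat\rho_{k_1})-\mathbb E\,\Phi_f(\rho',\hat\rho'_{k_2})\big|\le L\big(W_1(\rho,\rho')+W_1^{k_1,k_2}(\rho,\rho')\big).$$
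Apply (1). □

***Proof of Theorem 4.*** Fix $S,S'$ and a matrix $\gamma$ attaining (2). The weights $\gamma_{ii'}/B^2$ sum to $1/(mB)$ over $(i,b)$, and likewise over $(i',b')$. Hence, by Lemma 1,
$$\hat{\mathcal R}_{S'}(\hat f)-\hat{\mathcal R}_S(\hat f)=\sum_{i,b,i',b'}\frac{\gamma_{ii'}}{B^2}\Big(\Phi_{\hat f}(\alpha'_{i'},\mu'_{i'b'})-\Phi_{\hat f}(\alpha_i,\mu_{ib})\Big)\le L\,\widehat{\mathcal W}(S,S').\tag{3}$$
Since $\hat{\mathcal R}_S(\hat f)\le\hat{\mathcal R}_S(f)$,
$$\hat{\mathcal R}_{S'}(\hat f)\le\hat{\mathcal R}_S(f)+L\,\widehat{\mathcal W}(S,S').$$
Take expectations. As $\hat f$ is independent of $S'$ and $f$ is fixed, the two empirical risks have means $\mathbb E_S\,\mathcal R_{k,\mathbb P}(\hat f)$ and $\mathcal R_{k,\mathbb P}(f)$. □

*Proof of Proposition 1.* Suppose that Theorem 4 holds with a constant $K$ depending only on $L_V$ and $L_{\mathcal F}$. We give two examples with $\mathbb P=\delta_\rho$, $m=n=B=1$ and the usual distance on subsets of $\mathbb R$.

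*First, $K\ge L_VL_{\mathcal F}$.* Take $k=1$, $\mathcal X=\{0,1\}$, $\mathcal Y=[0,2L_{\mathcal F}]$ and $V(y,u)=L_Vu$. Let $\rho$ be uniform on $\{(0,0),(1,0)\}$. Let $\mathcal F$ consist of a constant $\varepsilon\in(0,L_{\mathcal F})$ and the four predictors
$$f_{a,c}(\mu,x)=L_{\mathcal F}\Big(|x-a|+\int|\tilde x-c|\,d\mu(\tilde x,\tilde y)\Big),\qquad a,c\in\{0,1\}.$$
These satisfy Assumption 2 by (1).

A sample amounts to two independent fair bits, the query input $a$ and the context input $c$. Thus $\widehat{\mathcal W}=|a-a'|+|c-c'|$ has mean $1$. The only predictor with zero training loss is $f_{a,c}$, and its risk is $L_VL_{\mathcal F}$. The constant has risk $L_V\varepsilon$. So $K\ge L_V(L_{\mathcal F}-\varepsilon)$, and we let $\varepsilon\to0$.

*Second, $K\ge L_V$.* Take $\mathcal X=\{0\}$, $\mathcal Y=\{0,1,2\}$ and $\varepsilon\in(0,\frac12)$. Let $V(y,u)=L_V|y-u|$ on $\{0,1\}^2$ and $V=L_V\varepsilon$ elsewhere. Assumption 1 holds because $0\le V\le L_V$ and distinct points are at distance at least $1$. Let $\mathcal F$ consist of the three constants, and let $\rho$ be uniform on $\{(0,0),(0,1)\}$.

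The unique empirical minimizer outputs the label of the training query and has risk $L_V/2$. The constant $2$ has risk $L_V\varepsilon$. If $p,p'$ are the frequencies of the label $1$ in the two contexts, then
$$\mathbb E\,\widehat{\mathcal W}=\tfrac12+\mathbb E|p-p'|\le\tfrac12+(2k)^{-1/2}.$$
Hence $L_V(\frac12-\varepsilon)\le K(\frac12+(2k)^{-1/2})$. Let $k\to\infty$ and $\varepsilon\to0$. □

### A.4 Proofs of Section 5

*Proof of Corollary 1.* The proof of Lemma 1 uses only the predictor and the two contexts in its statement. Therefore (3) holds with $L_V\max(1,\Lambda(S))$ in place of $L$. Add $\hat{\mathcal R}_S(\hat f)-\hat{\mathcal R}_S(f)$ to both sides and take expectations. □
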